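# The Exact Worst-Case Loss of Fixed Timetables for Batch-Service Queues with Services Announced in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Poisson queues and a server that empties one of them at each integer time. Liu and Wang found the best fixed timetable for two queues and measured its loss against state-dependent policies numerically. We determine how far the best timetable can be improved by policies that must fix each service $L$ periods in advance. For long-run average waiting time, we find the exact worst-case ratio for every $N$ and $L$. It equals $1+(N-1)/(2L+1)$ whenever this number is an integer. For given arrival rates, a finite lead time removes the improvement completely. For two queues and $L\ge1$, we find an optimal policy for every discount factor, and the exact lead time from which the cycle of Liu and Wang is optimal.

## 1. Introduction

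An operator of a service system often has to choose between reacting to demand and telling customers when they will be served. We study this choice in the model of Liu and Wang [11], with any number $N$ of queues. Arrivals are Poisson, there is one server, and each service takes one period and removes everyone in the chosen queue. The cost is the time that customers wait for their service to start.

Liu and Wang recommend a state-independent policy for two reasons: current queue lengths may be unknown, and a fixed schedule can be announced. Neither reason forces the operator to ignore demand altogether. An airport shuttle operator may receive passenger counts with a delay of $L$ periods. It may also display its next $L$ trips and choose the later ones freely. In both cases the service at time $t$ depends only on arrivals up to time $t-L$, and we call $L$ the *lead time*. The Markov decision process of [11] is the case $L=0$, and its state-independent policies correspond to $L=\infty$. We ask how much the policies in between can gain.

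In Section 3 we give a lower bound on the cost of every policy with lead time $L$. In Section 4 we use it to prove our main result. For average cost, the supremum over all arrival rates of the ratio between the best timetable and the best such policy is the root $R$ of
$$\psi(R)+(N-1)\,\psi\big((2L+1)R\big)=1,\tag{1}$$
where $\psi$ is the linear interpolation of $1/y$ between the positive integers. The supremum is approached in light traffic. We also show that the ratio is exactly one when $L\ge7\sum_j\sqrt{\lambda_j/\lambda_{\min}}$, where the $\lambda_j$ are the arrival rates.

In Section 5 we solve the two-queue problem for $L\ge1$, with or without discounting. The cycle of [11] is optimal as soon as one full cycle must be announced. With less lead time it can be improved, except when a shorter cycle ties with it. We then consider average cost when the slow rate $\lambda_1$ is fixed and the rate ratio $r$ grows. The saving per period is asymptotic to $\frac12\sqrt{\lambda_1\ln r}$ for $L=0$, but is at most $\frac12+o(1)$ for $L\ge1$. Section 6 gives numerical values.

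## 2. Literature Review

The closest work is that of Liu and Wang [11]. For two queues, they show that the best state-independent policy serves the slow queue once and then the fast queue $k^*$ times, and they determine $k^*$. Their comparison with state-dependent policies is numerical. Xia et al. [15] study state-dependent control of parallel batch-service queues with equal arrival rates.

For average cost, finding the best timetable is known as the data broadcast or maintenance scheduling problem. Ammar and Wong [2, 3] and Anily et al. [4] show that a cyclic optimum exists. Bar-Noy et al. [5] give a $9/8$-approximation, and Kenyon et al. [9] give an approximation scheme. These guarantees compare one timetable with another. From [9] we borrow the idea of stretching a schedule and filling spare slots in round-robin order, and we place the slots by the evenly spaced sequences studied by Hajek [8]. Our additional step lets $N$ queues share $N-1$ round-robin positions, which makes the bound exact.

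Queueing control with delayed information has been studied by Altman and Stidham [1], Kuri and Kumar [10] and Mitzenmacher [12], mainly for admission and routing. We know of no earlier worst-case bound in terms of the delay for the present model.

Section 5 uses the classical monotone stopping argument, applied to dispatching by Ross [13]. The constant $\frac12$ in that section has a known single-queue counterpart: at equal frequency, dispatching by count instead of by clock lowers the mean queue length by one half (see Çetinkaya et al. [6]).

## 3. Model and Analysis

Queues $Q_1,\dots,Q_N$, with $N\ge2$, start empty and receive independent Poisson arrivals at rates $\lambda_i>0$. Let $\Lambda=\sum_i\lambda_i$. At each time $t=1,2,\dots$ the server empties queue $u_t$. As in [11], the cost of the following period is the number of customers left waiting plus $\Lambda/2$, the expected wait of the new arrivals.

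For an integer $L\ge0$, a policy has lead time $L$ if each $u_t$ is a function of the arrivals up to time $t-L$ and of independent randomization. Its average cost is the upper limit of its expected cost per period. Let $\mathrm{OPT}_L$ be the infimum of this cost over such policies.

A *timetable* is a periodic sequence $u=(u_t)_{t\in\mathbb Z}$. Put $w_i(t)=\inf\{d\ge0:u_{t+d}=i\}$. We define the cost and the *truncated cost* of $u$ by
$$C(u)=\sum_i\lambda_i\operatorname*{avg}_t\big(\tfrac12+w_i(t)\big),\qquad
C_L(u)=\sum_i\lambda_i\operatorname*{avg}_t\big(\tfrac12+\min\{w_i(t),L\}\big).$$
The truncated cost is finite even if some queue is never served. Let $F=\inf_uC(u)$ and $F_L=\inf_uC_L(u)$. Clearly $\mathrm{OPT}_L\le F$.

A *gap* of $Q_i$ is the interval between two consecutive services of $Q_i$. Per unit of arrival rate, a gap of length $\tau$ contributes $\tau^2/2$ to the total cost. Its contribution to the total truncated cost is
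$$c_L(\tau)=\begin{cases}\tau^2/2,&\tau\le L+1,\\ (L+1)^2/2+(\tau-L-1)(L+\tfrac12),&\tau\ge L+2.\end{cases}$$

The following lemma shows that $F_L$ is a lower bound that becomes exact in light traffic.

**Lemma 1.** *We have $\mathrm{OPT}_L\ge F_L$. If $e\Lambda<1$, then $\mathrm{OPT}_L\le F_L+(L+1)e\Lambda^2/(1-e\Lambda)^2$.*

**Proof.** Take a policy with lead time $L$, and define $w_i(t)$ from its random actions. The variable $\min\{w_i(t),L\}$ is determined by $u_t,\dots,u_{t+L-1}$, so it is independent of the arrivals in $(t-1,t]$. The expected cost of the first $T$ periods is therefore at least
$$\mathbb E\sum_{t=1}^{T-L}\sum_i\lambda_i\big(\tfrac12+\min\{w_i(t),L\}\big).$$
Repeating $u_1,\dots,u_T$ gives a timetable, so the double sum is at least $TF_L-L\Lambda(L+\frac12)$. Dividing by $T$ proves the lower bound.

For the upper bound, fix a timetable $u$. In order of arrival, each customer who arrives in $(t-1,t]$ reserves for its queue the first unreserved time from $t+L$ on. Reservations are never cancelled, and at unreserved times the server follows $u$. This policy has lead time $L$.

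Let $\rho(t)$ be the number of consecutive reserved times starting at $t$. Suppose that $\rho(t)\ge d\ge1$ and that this run of reserved times began at $t-j$. Then a specified block of $n=d+j$ periods received at least $n$ arrivals. This has probability at most $(n\Lambda)^n/n!\le(e\Lambda)^n$. Summing over $d\ge1$ and $j\ge0$ gives
$$\mathbb E\rho(t)\le\eta:=e\Lambda/(1-e\Lambda)^2.$$

Now consider an arrival to $Q_i$ in $(t-1,t]$. A Poisson arrival sees the earlier reservations with their unconditional distribution [14], and these are a subset of the final reservations. Hence its own reservation exceeds $t+L$ by at most $\eta$ in expectation. If $w_i(t)<L$ in the timetable $u$, the customer is served by time $t+w_i(t)$ unless an earlier customer reserved that time. This has probability at most $\eta$. Its expected wait after time $t$ is thus at most $\min\{w_i(t),L\}+(L+1)\eta$. Summing over customers and minimizing over $u$ completes the proof. $\square$

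## 4. State-Independent Policies

In this section we compare $F$ with $\mathrm{OPT}_L$. We first take the worst case over the arrival rates, and then fix the rates and let $L$ grow.

### 4.1. The worst-case ratio

The function in (1) is
$$\psi(y)=\frac{2n+1-y}{n(n+1)}\qquad(n\le y\le n+1,\ \ n=1,2,\dots).$$
The left side of (1) is continuous and strictly decreasing. It exceeds $1$ at $R=1$ and tends to $0$. Hence (1) has a unique root $R=R(N,L)>1$, and this root is rational.

**Theorem 1.** *For all $N\ge2$ and $L\ge0$,*
$$\sup_{\lambda_1,\dots,\lambda_N>0}\frac{F}{\mathrm{OPT}_L}=R(N,L).$$

Write $D=2L+1$, $p=\lfloor R\rfloor$ and $q=\lfloor DR\rfloor$, so that
$$Dp\le q<q+1\le D(p+1).\tag{2}$$
We derive the theorem from two claims.

**Claim 1.** *If $\lambda_N=\theta/(p(p+1))$ and $\lambda_i=\theta/(q(q+1))$ for $i<N$, where $\theta>0$, then $F\ge RF_L$.*

**Claim 2.** *For all arrival rates, $F\le RF_L$.*

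Claim 2 and Lemma 1 give $F\le R\cdot\mathrm{OPT}_L$. In Claim 1, $F_L$ is a positive multiple of $\theta$, and $\mathrm{OPT}_L\le F_L+O(\theta^2)$ by Lemma 1. Letting $\theta\to0$ then proves Theorem 1.

Both claims use the following observation. Take a periodic set of integer times with frequency $f$. Let $W$ be the mean wait from a uniformly chosen real time to the next element of the set. Every gap $\tau$ satisfies $(\tau-n)(\tau-n-1)\ge0$ for every integer $n$. Summing over the gaps in one period gives
$$2W\ge2n+1-n(n+1)f,\tag{3}$$
with equality if all gaps are $n$ or $n+1$.

**Proof of Claim 1.** Take a timetable that serves every queue, with frequencies $f_i$ and mean waits $W_i$. We apply (3) with $n=p$ to $Q_N$ and with $n=q$ to the other queues:
$$2\lambda_NW_N\ge R\lambda_N+\theta(\psi(R)-f_N),\qquad 2\lambda_iW_i\ge DR\lambda_i+\theta(\psi(DR)-f_i).$$
When we add these inequalities, the last terms cancel by (1) and $\sum_if_i=1$. Thus the cost is at least $R(\lambda_N+D\sum_{i<N}\lambda_i)/2$. This is $R$ times the truncated cost of always serving $Q_N$, so it is at least $RF_L$. $\square$

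**Proof of Claim 2.** If $L=0$, then $R=N$ and $F_0=\Lambda/2$, and round robin costs $N\Lambda/2$. If $L=1$, then $\min\{w_i(t),1\}$ is the indicator of $u_t\ne i$, so a constant timetable attains $F_1$. It therefore suffices to take a timetable $u$, where either $L\ge2$ or $u$ is constant, and construct a timetable $v$ with $C(v)\le RC_L(u)$.

*The pattern of times.* Let $f=\psi(R)\in(0,1)$ and $\mu=1/f$. Call the integers $\lceil k\mu\rceil$, $k\in\mathbb Z$, *main* times. They are the integers $t$ at which $\lfloor tf\rfloor$ increases. The remaining *spare* times are those at which $t-\lfloor tf\rfloor=\lceil t(1-f)\rceil$ increases, namely $\lfloor j/(1-f)\rfloor+1$ for $j\in\mathbb Z$. Give the $j$th spare time the label $j \bmod (N-1)$. The labelled pattern is periodic because $f$ is rational.

Since $p\le\mu<p+1$, consecutive main times differ by $p$ or $p+1$. By (1), each label has frequency $\psi(DR)$. Its consecutive occurrences differ by the floor or the ceiling of $1/\psi(DR)$, and hence by $q$ or $q+1$. By the equality case of (3), the mean wait is $R/2$ for a main time and $DR/2$ for any given label.

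Let $s_k=\lceil(k+\kappa)\mu\rceil$, where $\kappa$ is uniform over the main indices in one period of the labelled pattern. Independently, rename the labels by a uniformly random permutation. The pattern seen from $s_k$ then has the same distribution for every $k$. Given $\kappa$, each spare time carries a given label with probability $1/(N-1)$.

Let $U(x)$ be the wait from the real time $x$ to the next occurrence of a given label. For $n\ge1$ we have
$$\mathbb E\int_{s_k}^{s_{k+n}}U(x)\,dx=n\mu R\,(L+\tfrac12),\qquad \mathbb E(s_{k+n}-s_k)^2\le n^2\mu R.\tag{4}$$
The second relation follows from $\mathbb E(s_1-s_0)^2=\mu R$ and the Cauchy–Schwarz inequality.

*The timetable.* At time $s_k$, let $v$ serve queue $u_k$. Between $s_k$ and $s_{k+1}$, the $N-1$ queues other than $u_k$ hold one label each, and every spare time goes to the holder of its label. If $u_{k+1}\ne u_k$, then at time $s_{k+1}$ queue $u_{k+1}$ hands its label to queue $u_k$.

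Fix the holders for $k=0$ arbitrarily. The handovers are reversible and do not depend on the random choices, so the holders are deterministic and periodic in $k$. Let $K$ be a common period, in the index $k$, of $u$, the holders and the pattern. Every realization of $v$ is a timetable with period $K\mu$.

*The cost.* A queue that is absent from $u$ keeps one label forever. Its mean wait is $R(L+\frac12)$, which is $R$ times its truncated mean wait in $u$.

For any other queue $Q_i$, consider one of its gaps in $u$, say from index $0$ to index $\tau$. Let $I$ be the integral, over $x\in(s_0,s_\tau)$, of the wait from $x$ to the next service of $Q_i$ in $v$. We show that
$$\mathbb EI\le\mu R\,c_L(\tau).\tag{5}$$

*Case 1: $\tau\le L+1$.* Here $I\le(s_\tau-s_0)^2/2$, and (4) gives (5).

*Case 2: $\tau\ge L+2$.* Then $u$ is not constant, so $L\ge2$. Put $h=\tau-L-1\ge1$. Queue $Q_i$ holds a single label from $s_1$ to $s_\tau$, and we let $U$ refer to that label. We split $(s_0,s_\tau)$ into three parts.

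- On $(s_0,s_1)$ the queue does not yet hold the label, which occurs there at most once. If it occurs at $y$, the wait is at most $U(x)+q+1$ for $x<y$. In all other cases the wait is at most $U(x)$.
- On $(s_1,s_h)$ the wait is at most $U(x)$.
- Two integers in $(s_h,s_\tau)$ differ by at most $(L+1)(p+1)-2<Dp\le q$, so the label occurs there at most once. The integral over this part is $(s_\tau-s_h)^2/2$, reduced by $(y-s_h)(s_\tau-y)$ if the label occurs at $y$.

Adding the three parts and using (4), we get
$$\mathbb EI\le\mu R\,c_L(\tau)+\frac{A-B}{N-1},$$
where, with $y$ ranging over spare times,
$$A=(q+1)\,\mathbb E\sum_{s_0<y<s_1}(y-s_0),$$
$$B=\mathbb E\sum_{s_h<y<s_\tau}(y-s_h)(s_\tau-y)=\mathbb E\sum_{s_0<y<s_1}\ \sum_{j=0}^L(y-s_{-j})(s_{L+1-j}-y).$$
For the last equality, we shift each interval $(s_{h+j},s_{h+j+1})$ to $(s_0,s_1)$.

It remains to show that $B\ge A$. Put $a=y-s_0$, $b=s_1-y$ and $m=a+b$. Since $a,b\ge1$ and $m\le p+1\le 2p$, we have $ab\ge m/2$ and $p\ge m/2$. The inner sum in $B$ is therefore at least
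$$\begin{aligned}\sum_{j=0}^L(a+jp)\big(b+(L-j)p\big)&=(L+1)ab+pm\frac{L(L+1)}2+p^2\frac{L^3-L}6\\&\ge\frac m2\big[L+1+p(L^2+L+1)\big]\\&\ge\frac m2D(p+1)\ \ge\ \frac m2(q+1).\end{aligned}$$
Here we used $(L^3-L)/6\ge1$, then $p(L^2-L)\ge L$, and finally (2). The average of $y-s_0$ over the spare times in $(s_0,s_1)$ is $m/2$. Hence $B\ge A$, and (5) holds.

We sum (5) over the gaps in $K$ indices, weight by the arrival rates and divide by $K\mu$. Together with the absent queues, this gives $\mathbb EC(v)\le RC_L(u)$. Some realization of $v$ satisfies the same bound. $\square$

**Remark.** We have $\psi(y)\ge1/y$, with equality exactly at the integers. Hence $R\ge1+(N-1)/(2L+1)$, with equality if and only if $2L+1$ divides $N-1$. For fixed $N$ and large $L$, (1) gives $R=1+(N-1)/L+O(L^{-2})$. For two queues, substitution in (1) verifies that
$$R(2,L)=1+\frac{2L+4}{2L^2+7L+4}.$$

### 4.2. Finding a sufficient lead time

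The worst-case ratio exceeds one for every $L$, but the rates in Claim 1 change with $L$. For fixed rates, state information becomes worthless at a finite lead time. Put $\lambda_{\min}=\min_j\lambda_j$ and $S=\sum_j\sqrt{\lambda_j/\lambda_{\min}}$.

**Theorem 2.** *If $L\ge7S$, then $\mathrm{OPT}_L=F$, and a timetable attains this cost. Conversely, for the rates $\theta(1,\dots,1,r)$ with $r\ge1$, if $L+1<S/2$, then $\mathrm{OPT}_L<F$ for all sufficiently small $\theta$.*

**Proof.** We first prove the optimality of a timetable under the assumption $\lambda_{\min}L^2\ge42F$.

Minimizing $C_L$ is a minimum mean cycle problem on the finite graph of words of length $L$, so a minimizer $u$ exists. We regard its period as longer than $10L$, and make each change below once per period. It suffices to show that $w_i(t)\le L$ for all $i$ and $t$. Indeed, this gives $F\le C(u)=F_L\le\mathrm{OPT}_L$.

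Let $z(t)=\sum_j\lambda_j\min\{w_j(t),L\}$ and $G=F-\Lambda/2$. We claim that, over any $n$ consecutive times with $L\le n\le2L$,
$$\sum_tz(t)\le G(n+2L).\tag{6}$$
Number these times $1,\dots,n$, and overwrite them with a uniformly shifted copy of another timetable. Let that copy have waits $w'_j$ and finite cost $G'+\Lambda/2$.

For $1\le t\le n$, the new truncated wait is at most $w'_j(t)+L\mathbf 1\{w'_j(t)>n-t\}$. Since $\sum_{t=1}^n\mathbb P(w'_j(t)>n-t)\le\mathbb Ew'_j(1)$, these times contribute at most $G'(n+L)$ in expectation. At most $L$ earlier times are affected. Their truncated waits grow by at most $w'_j(1)$, which adds at most $G'L$ in expectation. The minimality of $u$ now gives (6) as $G'$ tends to $G$.

Suppose, after a shift, that $w_i(1)\ge L+1$. For $y\in\{1,\dots,L\}$, insert an extra service of $Q_i$ between times $y-1$ and $y$. This has three effects on the sum of $z$ over a period.

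1. The new time adds at most $\Lambda+z(y)$.
2. The truncated wait of $Q_j$ at an old time $t$ grows by at most one, and only if $t<y\le t+w_j(t)$ and $w_j(t)<L$. Summed over $y$, this adds at most $\sum_{t=1-L}^Lz(t)$.
3. For $1\le t<y$, the truncated wait of $Q_i$ falls from at least $L+1-t$ to $y-t$. This saves at least $\lambda_i(y-1)(L+1-y)$.

By (6), the change averaged over $y$ is at most
$$\Lambda+3G+4G-\lambda_i\frac{L^2-1}6<7F-\frac{\lambda_iL^2}6\le0.$$
Some insertion thus lowers the sum and lengthens the period. This contradicts the minimality of $u$.

Next we bound $F$. Following [2], serve at each time an independently chosen queue, with probabilities proportional to $\sqrt{\lambda_j}$. This policy has every lead time and costs at most $(\sum_j\sqrt{\lambda_j})^2=\lambda_{\min}S^2$. We have just shown that $\mathrm{OPT}_L=F$ for large $L$, so $F\le\lambda_{\min}S^2$. Hence $L\ge7S$ implies our assumption.

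For the converse, take an optimal timetable, and let $M$ be its longest gap. Any $M$ consecutive times contain all the queues, so $M\ge N$. Double the period, and give one service of $Q_1$ to $Q_N$. Per cycle, this saves at least $\theta r$ and costs at most $\theta M^2$, so $M\ge\sqrt r$. Thus $M>S/2>L+1$, which gives $c_L(M)<M^2/2$ and $F_L<F$. Both $F_L$ and $F$ are proportional to $\theta$, so Lemma 1 completes the proof. $\square$

## 5. Two Queues

We now return to the setting of [11]. Let $N=2$ and $r=\lambda_2/\lambda_1\ge1$, and let $\gamma\in(0,1]$ be the discount factor, where $\gamma=1$ stands for average cost. For $\gamma<1$ we follow the initial convention of [11]: $Q_1$ is served at time $0$, when $Q_2$ holds $\lambda_2$ customers on average, and costs are counted from that time. Put
$$r_k=\sum_{i=0}^k(k-i)\gamma^i.$$
The cycle of Liu and Wang serves $Q_1$ once and then $Q_2$ $k^*$ times, where $r_{k^*}\le r<r_{k^*+1}$.

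### 5.1. The optimal policy

Let $X_n$ count the arrivals to $Q_1$ in the $n$ periods after its last service. The forecast of $X_n$ made $L$ periods earlier is
$$\xi_n=X_{(n-L)^+}+\lambda_1\min\{n,L\}.$$
For $L=\infty$ this is $\lambda_1n$. The function
$$H_L(g)=\sum_{n\ge0}\gamma^n\,\mathbb E(g-\xi_n)^+,\qquad g\ge0,$$
is continuous and increases strictly from $0$ to $\infty$. Let $g_L$ solve $H_L(g_L)=\lambda_2$.

**Theorem 3.** *Let $L\ge1$. An optimal policy with lead time $L$ serves $Q_1$ exactly when its forecast exceeds $g_L$. Its cost is $(\Lambda/2+g_L)/(1-\gamma)$ if $\gamma<1$, and $\Lambda/2+g_L$ per period if $\gamma=1$. The cycle of Liu and Wang is optimal among policies with lead time $L$ if and only if $r\le r_L$.*

**Proof.** Let $\gamma<1$. The actions up to time $t$ are known at time $t-L$, and we condition on the information available then. If $Q_2$ is served at time $t$, the expected number left waiting is the forecast. If $Q_1$ is served, it is at least $\lambda_2$, because the latest arrivals to $Q_2$ have not been observed. It equals $\lambda_2$ if $Q_2$ was served at time $t-1$.

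Subtract $\Lambda/2+g_L$ from the cost of each period. Consider a cycle that starts with a service of $Q_1$ at time $\sigma$ and lasts $\tau\le\infty$ periods, until the next such service. With the costs replaced by the bounds above, it contributes
$$\gamma^\sigma\Big[\lambda_2+\sum_{n=0}^{\tau-1}\gamma^n(\xi_n-g_L)\Big]\ \ge\ \gamma^\sigma\Big[\lambda_2-\sum_{n\ge0}\gamma^n(g_L-\xi_n)^+\Big].\tag{7}$$
Since $\sigma$ is a stopping time, the right side has mean zero. Summing over cycles shows that no policy costs less than stated.

The sequence $\xi_n$ is nondecreasing, so (7) is an equality for $\tau=\min\{n:\xi_n>g_L\}$. Moreover, $H_L(\lambda_1)=\lambda_1\le\lambda_2$, so $g_L\ge\lambda_1=\xi_1$. This rule therefore never serves $Q_1$ twice in a row, and it attains the bound.

For $\gamma=1$, the renewal reward theorem gives the cost of the rule. The average cost of any policy is at least the upper limit, as $\gamma\uparrow1$, of $1-\gamma$ times its discounted cost. The bounds for $t\ge1$ did not use the initial content of $Q_2$, and $g_L$ converges to its value at $\gamma=1$. This proves optimality for average cost.

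The same argument applies to $L=\infty$. Since $H_\infty(\lambda_1k)=\lambda_1r_k$, it returns the cycle of [11], with $k^*=\lfloor g_\infty/\lambda_1\rfloor$.

Finally, Jensen's inequality gives $H_L(g_\infty)\ge H_\infty(g_\infty)$ term by term. If $g_\infty\le\lambda_1L$, all terms agree. Otherwise $\xi_{L+1}$ falls on each side of $g_\infty$ with positive probability, and the inequality is strict. Thus $g_L=g_\infty$ if and only if $g_\infty\le\lambda_1L$, that is, $r\le r_L$. $\square$

**Remark.** The least positive lead time at which the cycle is optimal is its length $k^*+1$. The only exception is $r=r_{k^*}$, where it is $k^*$.

### 5.2. Very unequal arrival rates

Theorem 3 excludes $L=0$, where the server can wait for a moment at which the fast queue is unusually short. This changes the order of the saving.

**Theorem 4.** *Consider average cost, fix $\lambda_1$, and let $r\to\infty$. Then, uniformly in $L\ge1$,*
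$$F-\mathrm{OPT}_L=\frac12\Big(1-\frac L{\sqrt{2r}}\Big)^++o(1),$$
*whereas $F-\mathrm{OPT}_0\sim\frac12\sqrt{\lambda_1\ln r}$.*

**Proof.** The number of $n\ge0$ with $X_n\le y$ is $\lceil\Gamma\rceil$, where $\Gamma$ is the time of arrival number $\lfloor y\rfloor+1$. As $y\to\infty$, the fractional part of $\Gamma$ becomes uniform. Hence $\mathbb E\lceil\Gamma\rceil=(\lfloor y\rfloor+1)/\lambda_1+\frac12+o(1)$. Integrating over $y\in(0,x)$, we find
$$\sum_{n\ge0}\mathbb E(x-X_n)^+=\frac{x^2+x}{2\lambda_1}+\frac x2+o(x),$$
whereas $\sum_{n\ge0}(x-\lambda_1n)^+=x^2/(2\lambda_1)+x/2+O(1)$. The difference $H_L(g)-H_\infty(g)$ equals the difference of these two sums at $x=(g-\lambda_1L)^+$. Therefore, as $g\to\infty$ and uniformly in $0\le L\le\infty$,
$$H_L(g)=\frac{g^2}{2\lambda_1}+\frac g2+\frac{(g-\lambda_1L)^+}{2\lambda_1}+o(g).\tag{8}$$
In particular $g_L\sim\lambda_1\sqrt{2r}$. Subtracting the equations for $g_L$ and $g_\infty$ proves the first statement.

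For $L=0$, put $\beta=\sqrt{\lambda_2\ln\lambda_2/2}$. We must show that the saving is asymptotic to $\beta/\sqrt{2r}$.

*Upper bound on the saving.* Let $g$ solve $H_0(g)=\lambda_2-\beta$, and subtract $\Lambda/2+g$ from the cost of each period. We now let each cycle end with a service of $Q_1$. Let $Y_n$ count the arrivals to $Q_2$ in the $n$th period after the previous such service. A cycle of length $\tau$ costs at least
$$Y_\tau+\sum_{n=0}^{\tau-1}(X_n-g)=Y_\tau+P_\tau-\sum_{n\ge0}(g-X_n)^+,\tag{9}$$
where $P_\tau=\sum_{n<\tau}(X_n-g)^++\sum_{n\ge\tau}(g-X_n)^+$.

Put $\alpha=\beta/\lambda_2$ and $d=\alpha^{-1/2}$. Let $n_1$ be the first $n$ with $X_n\ge g-d$, and let $n_2$ be the first $n$ with $X_n>g+d$. Then $\mathbb E(n_2-n_1)=O(d)$, and $P_\tau$ is at least $d$ times the distance from $\tau$ to $[n_1,n_2]$. Hence
$$\mathbb E\sum_\tau e^{-\alpha P_\tau}\le O(d)+\frac2{\alpha d}=O(d),$$
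which is less than $\lambda_2^{1/4}$ for large $r$. The $Y_n$ are independent of the $X_n$, and $\mathbb Ee^{\alpha(\lambda_2-Y_n)}\le e^{\alpha^2\lambda_2/2}$. By Jensen's inequality,
$$\mathbb E\sup_\tau(\lambda_2-Y_\tau-P_\tau)\le\frac{\alpha\lambda_2}2+\frac{\ln\lambda_2}{4\alpha}=\beta.$$
The infimum of (9) over $\tau$ thus has nonnegative mean, and it depends only on the arrivals after the cycle starts. We sum over the cycles that start by time $T$, closing the last one at time $T+1$ at a bounded expected charge. Dividing by $T$ gives $\mathrm{OPT}_0\ge\Lambda/2+g$. By (8), $g_\infty-g\sim\beta/\sqrt{2r}$.

*Lower bound on the saving.* Fix $\varepsilon\in(0,1)$, and put $m=k^*+1\sim\sqrt{2r}$ and $\ell=\lceil\lambda_2^{1/4}\rceil$. End each cycle at the first $n\in[m,m+\ell)$ with $Y_n\le\lambda_2-(1-\varepsilon)\beta$, or at $m+\ell$ if there is none.

By Cramér's theorem [7, Chapter XVI], the probability that a Poisson variable of mean $\lambda_2$ lies at least $x$ standard deviations below its mean is asymptotic to the normal tail when $x=o(\lambda_2^{1/6})$. Each of the $\ell$ independent trials therefore succeeds with probability $\lambda_2^{-(1-\varepsilon)^2/4+o(1)}$. Some trial succeeds with probability tending to one, so $\mathbb EY_\tau\le\lambda_2-(1-\varepsilon-o(1))\beta$.

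The length $\tau$ is at least $2$ and is independent of the arrivals to $Q_1$. Measured against a cost of $F$ per period, a cycle thus has expected cost
$$\mathbb EY_\tau-\lambda_2+\mathbb E\sum_{n=m}^{\tau-1}(\lambda_1n-g_\infty).$$
The last sum is at most $\lambda_1\ell^2=o(\beta)$, and $\mathbb E\tau\sim\sqrt{2r}$. By the renewal reward theorem, the saving is at least $(1-\varepsilon-o(1))\beta/\sqrt{2r}$. Letting $\varepsilon\to0$ completes the proof. $\square$

## 6. Numerical examples

Table 1 lists exact solutions of (1).

| $N$ | $L=0$ | $L=1$ | $L=2$ | $L=4$ | $L=10$ |
|---|---|---|---|---|---|
| 2 | 2 | 19/13 | 17/13 | 19/16 | 149/137 |
| 3 | 3 | 37/21 | 29/19 | 4/3 | 199/171 |
| 10 | 10 | 4 | 113/40 | 2 | 371/239 |

*Table 1: The worst-case ratio $R(N,L)$.*

In each row, the first period of lead time has the largest effect. With ten queues, announcing each trip one period ahead lowers the worst-case ratio from $10$ to $4$. Announcing it four periods ahead lowers the ratio to $2$.

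The twelve instances in [11] have $r\le9$ and $\gamma\ge0.6$, and the reported gaps of the best cycle range from about $2\%$ to $19\%$. Since $r_5>9$ for $\gamma\ge0.6$, Theorem 3 shows that all twelve gaps are exactly zero when each trip must be announced five periods ahead.
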